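# Adaptive estimation of linear functionals by model selection with an unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Laurent, Ludeña and Prieur proved an oracle inequality for the estimation of a linear functional in a Gaussian model with known noise level. We remove the knowledge of the noise level, without any assumption on the signal. The penalty is the value of a convex program in the data, and the remainder term is governed by a ratio of Gaussian small ball probabilities. We prove a converse for every functional and every finite ordered collection of models: if some estimator satisfies an oracle inequality at all noise levels, then ours satisfies it too, up to a factor depending only on the exponent of the loss. We deduce the optimal penalty for pointwise estimation with Haar models, and the largest dimension, of order $n/\ln^2 n$, up to which trigonometric models can be selected at no extra cost. We also find the price of adaptation in a sequence model whose whole variance profile is unknown.

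## 1. Introduction

The observation in this paper is the Gaussian process

$$Y(t)=\langle s,t\rangle+\frac{\sigma}{\sqrt n}L(t),\qquad t\in\mathbb H, \tag{1.1}$$

where $L$ is an isonormal process on a separable Hilbert space $\mathbb H$. Both $s\in\mathbb H$ and $\sigma>0$ are unknown. We want to estimate $T(s)$ for a given linear functional $T$.

Let $(S_m,m\in\mathcal M)$, with $\mathcal M\subset\mathbb N$, be finite dimensional subspaces of $\mathbb H$. Write $s_m$ for the projection of $s$ onto $S_m$, $\hat s_m$ for the projection estimator, and $\sigma_m^2$ for the variance of $T(\hat s_m)$. Set

$$B_m(s)=\sup_{j\ge m,\ j\in\mathcal M}|T(s_j)-T(s)|. \tag{1.2}$$

Given weights $x_m$, Laurent, Ludeña and Prieur [15, Theorem 1] select one of the estimators $T(\hat s_m)$. Their bound on its $\mathbb L_p$ risk is, up to constants,

$$\inf_m\big\{B_m(s)+\sigma_m\sqrt{1+x_m}\big\}+\Big(\sum_m e^{-x_m}\sigma_m^p\Big)^{1/p}, \tag{1.3}$$

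plus terms coming from pairwise comparisons. It holds for every $s$, but the procedure uses $\sigma$. The noise level is also given in the method of Lepski [17], in the general theory of Cai and Low [8], and in the oracle inequalities of Goldenshluger and Lepski [11] and Golubev [12].

For the Euclidean loss, model selection with an unknown variance was developed by Baraud, Giraud and Huet [2, 3]. There, the residual sum of squares of a model is inflated by the same bias that appears in the risk. This fails for a linear functional, since $\|s-s_m\|$ can be arbitrarily large while $B_m(s)=0$. The results we know of therefore restrict the signal. Spokoiny and Willrich [18] calibrate an ordered selection rule by the bootstrap, and need a pilot estimator with small bias. Collier, Comminges, Tsybakov and Verzelen [9] assume sparsity. In inverse problems, Bauer and Reiß [4] analyse a rule free of $\sigma$ when the signal is drawn from a prior.

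We determine which inequalities of the form (1.3) hold for all $s$ and all $\sigma$. Let $F_m$ be the distribution function of the seminorm $B_m$ evaluated on pure noise. Roughly speaking, a penalty $u$ that is right for a known variance must be raised to the value $r$ such that

$$F_m(u)/F_m(r)=e^{-x_m}.$$

Theorem 1 gives the precise upper bound. It yields (1.3) without $\sigma$ under an explicit condition on the models alone. Theorem 2 shows that no estimator does better, whatever the functional and the models. To our knowledge, neither the inequality nor such a converse was available with an unknown variance. We make no attempt to optimize numerical constants.

Section 2 describes the procedure and states the two theorems. Section 3 gives three applications, each with a matching lower bound. The proofs are in Section 4.

## 2. Main results

### *2.1. The framework*

In infinite dimension, $\sigma$ can be recovered exactly from (1.1) by the law of large numbers. We therefore take $\mathbb H$ finite dimensional, as in regression, until Section 3.3. Model (1.1) becomes

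$$Y=s+\varepsilon\xi,\qquad \varepsilon=\sigma/\sqrt n,$$

where $\xi$ has the standard Gaussian law $\gamma$ on $\mathbb H$. A finite collection of models in any Hilbert space reduces to this case: replace $\mathbb H$ by the sum of the models and $T(s)$ by $T(s_{\max\mathcal M})$. This moves the target by at most $B_m(s)$ and at most doubles $B_m$.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

We are given seminorms $(B_m,m\in\mathcal M)$ on $\mathbb H$, nonincreasing in $m$, a number $K\ge1$, and linear estimators $X_m=\langle g_m,Y\rangle$ such that

$$|\langle g_m,t\rangle-T(t)|\le K B_m(t)\qquad\text{for all }t\in\mathbb H. \tag{2.1}$$

We set $\tau_m=\|g_m\|$ and $\sigma_m=\varepsilon\tau_m$. The setting of [15] corresponds to (1.2), $X_m=T(\hat s_m)$ and $K=1$. The models need not be nested.

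We call $g_m$ *minimal* if it has the smallest norm allowed by (2.1). This is the usual construction of optimal linear estimators (see Donoho [10]). For nested models and the seminorms (1.2), the projection estimators are minimal for every $K\ge1$. Indeed $B_m(g_m)=0$, so any $g$ satisfying (2.1) has $\langle g,g_m\rangle=T(g_m)=\tau_m^2$.

For $t>0$, define

$$F_m(t)=\mathbb P(B_m(\xi)\le t),\qquad N_m(t)=\mathbb E\Big[\min_{B_m(v)\le t}\|\xi-v\|^2\Big].$$

These functions depend neither on $s$ nor on $\sigma$. One may read $N_m(t)$ as the number of degrees of freedom left for estimating the variance when one only knows that $B_m(s)\le\varepsilon t$.

### *2.2. The estimation procedure*

The penalty of model $m$ has two tasks. The signal must not inflate it by more than a multiple of $B_m(s)$, and it must rarely fall below the stochastic error of $X_m$. We use a seminorm of the data, which has the form of the optimal value of a square-root Lasso [5].

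**Definition 1** *Let $\mathcal C\subset\mathcal M$ be a finite set of competing models, and let $(r_m,m\in\mathcal C)$ be positive numbers. Set*

$$R_m(y)=\min_{w\in\mathbb H}\Big\{B_m(y-w)+\frac{2r_m}{\sqrt{N_m(2r_m)}}\,\|w\|\Big\},$$

*with $R_m=0$ if $B_m$ vanishes identically, and $\widehat{\rm pen}(m)=4K R_m(Y)$. Let $\hat m$ be the smallest minimizer over $\mathcal C$ of*

$$\widehat{\rm Crit}(m)=\max_{j\ge m,\ j\in\mathcal C}\big(|X_m-X_j|-\widehat{\rm pen}(j)\big)_++\widehat{\rm pen}(m). \tag{2.2}$$

*The estimator is $\hat T=X_{\hat m}$.*

The form of the criterion comes from [15] and [11]. The new element is the penalty, which does not involve $\sigma$.

**Theorem 1** *Assume (2.1). For $m\in\mathcal C$, $u>0$ and $p\ge1$, let*

$$\Psi_m(u)=\frac{F_m(u\wedge r_m)}{F_m(r_m)},\qquad \Delta_p^p=\sum_{m\in\mathcal C}\int_0^\infty pu^{p-1}\exp\Big(-\frac{K^2u^2}{2\tau_m^2}\Big)\Psi_m(u)\,du,$$

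*where terms with $\tau_m=0$ are omitted. Then, for all $p\ge1$, $s\in\mathbb H$ and $\sigma>0$,*

$$\|\hat T-T(s)\|_p\le C(p)K\Big[\min_{m\in\mathcal C}\{B_m(s)+\varepsilon r_m\}+\varepsilon\Delta_p\Big]. \tag{2.3}$$

*Moreover, for any numbers $0<x_m\le N_m(r_m)$,*

$$(K\Delta_p)^p\le C(p)\sum_{m\in\mathcal C}\tau_m^p\Big(\frac{\tau_m\sqrt{x_m}}{Kr_m}\Big)^{x_m}. \tag{2.4}$$

**Comments:**

- Suppose that $\tau_m>0$ and that positive weights $x_m$ satisfy
$$N_m\big(e\tau_m\sqrt{x_m}/K\big)\ge x_m,\qquad m\in\mathcal C. \tag{2.5}$$
The choice $r_m=e\tau_m\sqrt{x_m}/K$ then gives
$$\|\hat T-T(s)\|_p\le C(p)\Big[\min_{m\in\mathcal C}\{KB_m(s)+\sigma_m\sqrt{x_m}\}+\Big(\sum_{m\in\mathcal C}e^{-x_m}\sigma_m^p\Big)^{1/p}\Big]. \tag{2.6}$$
For $K=1$ this is the bound (1.3), obtained without $\sigma$ and without the pairwise terms of [15].

- The case of a known variance is included. Suppose that $k$ further coordinates of pure noise are available; they can be simulated when $\sigma$ is known. On $\mathbb H\oplus\mathbb R^k$ use the seminorms $B_m(t)+\Lambda\|v\|$. The bias term is unchanged, and $N_m(t)\ge\mathbb E(\chi_k-t/\Lambda)_+^2$, where $\chi_k^2$ is chi-square with $k$ degrees of freedom. So (2.5) holds for $k>\max x_m$ and $\Lambda$ large. The risk bound of [15, Theorem 1] follows for every finite collection.

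- Each $R_m(Y)$ is the value of a convex program, and $N_m(2r_m)$ can be computed by simulation before the data are seen.

### *2.3. Lower bounds*

Consider an arbitrary oracle inequality

$$\|\tilde T-T(s)\|_p\le K\min_{m\in\mathcal C}\{B_m(s)+\varepsilon r_m\}\qquad\text{for all }s\in\mathbb H,\ \sigma>0, \tag{2.7}$$

where $\tilde T=\tilde T(Y)$ does not depend on $\sigma$. A remainder proportional to $\varepsilon$ can be included in the $r_m$. Replacing $r_m$ by $\min_{j\ge m}r_j$ leaves the right-hand side unchanged, so we assume that $(r_m)$ is nondecreasing.

We first remove redundant models. Let $\bar r=\min\{r_m:F_m(r_m)\ge1/2\}$, with $\min\emptyset=\infty$, and let $r'_m=r_m\wedge\bar r$. For each $i\in\mathbb Z$, keep the largest $m\in\mathcal C$ such that $2^i\le r'_m<2^{i+1}$, if there is one. Call $\mathcal C'$ the set of indices kept.

**Theorem 2** *Suppose that some estimator $\tilde T$ satisfies (2.7) with $p=1$ and $K\ge1$. Define $\hat T$ and $\Delta_p$ from $\mathcal C'$, $(r'_m)$, the constant $K'=100K$, and the vectors $g_m$ that are minimal for $K'$. Then, for all $p\ge1$,*

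$$K'\Delta_p\le C\,\|\tilde T(\xi)\|_p. \tag{2.8}$$

*Consequently, if $\tilde T$ satisfies (2.7) for some $p\ge1$, then $\Delta_p\le C\min_m r_m$, and $\hat T$ satisfies (2.7) with $C(p)K$ in place of $K$.*

**Comments:**

- Up to a factor $C(p)$, the condition $\Delta_p\le C\min_m r_m$ is thus necessary and sufficient for (2.7) to be attainable. The constants do not depend on $T$, the seminorms, the dimension or the number of models. The whole series defining $\Delta_p$ enters the lower bound.

- The proof is a constrained risk argument in the spirit of Lepski [17] and Brown and Low [6]. It uses a random signal that imitates part of the noise, a familiar device when the variance is unknown (see for instance Verzelen [19]). We condition this signal to have a small bias, which produces exactly the ratio $\Psi_m$.

## 3. Minimax results

In Sections 3.1 and 3.2 we observe $Y_i=s(i/n)+\sigma\epsilon_i$ for $1\le i\le n$, with independent standard normal errors. We take $\mathbb H=\mathbb R^n$ with $\langle x,y\rangle=n^{-1}\sum x_iy_i$. We estimate $T(s)=s(x_0)$ at a design point $x_0$, and $B_m$ is given by (1.2).

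### 3.1. Pointwise estimation with Haar models

Let $n=2^J$. For $0\le m\le J$, let $S_m$ consist of the vectors that are constant on each of the $2^m$ dyadic blocks. Then $\tau_m^2=2^m$. For $1\le m<J$, set

$$\lambda_m=\sqrt{m\wedge(J-m)}\;2^{\frac{pm}{2(J-m)}}.$$

**Corollary 1** *Let $p\ge1$.*

*(i) For $J\ge J_0(p)$, there is an estimator such that, for all $s$ and $\sigma$,*

$$\|\hat T-T(s)\|_p\le C(p)\min_{1\le m\le J-J^{2/3}}\{B_m(s)+\lambda_m\sigma_m\}.$$

*(ii) Let $1\le m<J$, $K\ge1$ and $\lambda>0$. Suppose that $\|\tilde T-T(s)\|_p\le K(B_m(s)+\lambda\sigma_m)$ for all $s$ and $\sigma$, and that $\|\tilde T\|_p\le K\varepsilon$ when $s=0$. Then $\lambda\ge c(K,p)\lambda_m$.*

**Comments:**

- With a known variance the factor is $\sqrt m$. Here $\lambda_m/\sqrt m$ stays bounded for dimensions $2^m\le n^{1-\delta}$, with $\delta>0$ fixed. It tends to infinity when $m/J\to1$.

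- Suppose that $B_m(s)\le D2^{-m\alpha}$ for all $m$, as happens when $s$ is $\alpha$-Hölder at $x_0$. Choose $2^m\asymp(nD^2/(\sigma^2\ln n))^{1/(1+2\alpha)}$ in (i). For $n$ large enough, depending on $p$, $\alpha$ and $D/\sigma$,
$$\|\hat T-T(s)\|_p\le C(p,\alpha)D^{\frac1{1+2\alpha}}\Big(\frac{\sigma^2\ln n}{n}\Big)^{\frac{\alpha}{1+2\alpha}}.$$
This is the adaptive minimax rate of [17] for known $\sigma$. The assumption constrains only $J$ of the $n$ Haar coefficients of $s$.

### 3.2. Pointwise estimation with trigonometric models

Let $n$ be odd. For $0\le m\le(n-1)/2$, let $S_m$ consist of the trigonometric polynomials of degree at most $m$. Then $\tau_m^2=2m+1$.

**Corollary 2** *Let $p\ge1$, $n\ge n_0(p)$, $1\le M\le n/4$ and $K_M=1+\sqrt{M/n}\,\ln n$.*

*(i) There is an estimator such that, for all $s$ and $\sigma$,*

$$\|\hat T-T(s)\|_p\le C(p)\min_{1\le m\le M}\big\{K_MB_m(s)+\sigma_m\sqrt{\ln(m+1)}\big\}.$$

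*(ii) Let $K\ge1$ and $0<r<\infty$. Suppose that $\mathbb E|\tilde T-T(s)|\le K(B_M(s)+\varepsilon r)$ for all $s$ and $\sigma$, and that $\mathbb E|\tilde T|\le n^{1/8}\varepsilon$ when $s=0$. Then $K\ge cK_M$.*

**Comments.** The inequality available for a known variance survives with bounded constants if and only if $M=O(n/\ln^2n)$. Beyond that range the constant in front of the bias must grow, however large the penalty of the last model.

### 3.3. An unknown variance profile

We now observe $Y_k=\beta_k+\nu_k\xi_k$ for all $k\ge1$, with independent standard normal $\xi_k$. We estimate the convergent series $T(\beta)=\sum_k\beta_k$. Linear functionals in diagonal inverse problems take this form after rescaling the coordinates. Set

$$X_m=\sum_{k\le m}Y_k,\qquad\sigma_m^2=\sum_{k\le m}\nu_k^2,\qquad B_m(\beta)=\sup_{j\ge m}\Big|\sum_{k>j}\beta_k\Big|.$$

The positive sequence $\nu$ is unknown. We only assume that, for given $0<a\le b$, the numbers $w_k=\sqrt k\,\nu_k$ satisfy

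$$(k/j)^a\le w_k/w_j\le(k/j)^b,\qquad j\le k. \tag{3.1}$$

**Corollary 3** *Let $p\ge1$ and $\theta=b/a-1/2$.*

*(i) For every $M\ge1$, there is an estimator such that, for all $\beta$ and all $\nu$ satisfying (3.1),*

$$\|\hat T-T(\beta)\|_p\le C(p,a,b)\min_{1\le m\le M}\{B_m(\beta)+\sigma_m\ln^\theta(m+1)\}.$$

*(ii) Let $K\ge1$ and $m\ge m_0(K,a,b)$. Suppose that $\mathbb E|\tilde T-T(\beta)|\le K(B_m(\beta)+\lambda\sigma_m)$ for all such $\beta$ and $\nu$, and that $\mathbb E|\tilde T|\le K\sigma_1$ when $\beta=0$. Then $\lambda\ge c(K,a,b)\ln^\theta m$.*

**Comments.** For $a=b$ we recover Lepski's exponent $1/2$. Any uncertainty about the growth of the variances raises the exponent, although the whole sequence is observed.

## 4. Proofs

We use the following published facts. Here $A$ is a closed symmetric convex set.

**(G1)** For a centered Gaussian vector $\eta$ and any $t$, $\mathbb P(t+\eta\in A)\le\mathbb P(\eta\in A)$ (Anderson [1]). Also $\mathbb P(t+\xi\in A)\ge e^{-\|t\|^2/2}\gamma(A)$, by the Cameron–Martin formula and symmetry.

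**(G2)** If $\gamma(A)>0$, there is a 1-Lipschitz map $\Phi$, the gradient of a convex function, such that $\Phi(\xi)$ has law $\gamma(\cdot\mid A)$ (Caffarelli [7]; see also [13]).

**(G3)** For every seminorm $R$, $\|R(\xi)\|_p\le C(p)\,\mathbb ER(\xi)$ (see [16, Chapter 3]).

**(G4)** A Brownian motion stays in $[-u,u]$ up to time $v$ with probability at least $\frac12e^{-2v/u^2}$. This follows from the classical expression $\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}e^{-(2k+1)^2\pi^2v/(8u^2)}$ for that probability.

### 4.1. Proof of Theorem 1

We need two lemmas. In the first, the index $m$ is dropped.

**Lemma 1**

*(a) For $0<u\le t$, $F(u)/F(t)\le(u/t)^{N(t)}$.*

*(b) $R$ is a seminorm, $R\le B$, and $\mathbb ER(\xi)\le4r$.*

*(c) For all $u>0$, $\mathbb P(R(\xi)\le u/2)\le\Psi(u)$.*

*(d) If $F(r)<1/2$, then $\Psi(u)\le(2u/r)^{1/18}$ for all $u>0$.*

**Lemma 2** *Let $Y=s+\eta$, where $\eta$ is any centered Gaussian vector, and let $v_m^2=\operatorname{Var}\langle g_m,\eta\rangle$. Define $\hat m$ by (2.2) with $\widehat{\rm pen}(m)=P_m(Y)$, where the $P_m$ are seminorms. For $\vartheta\in\mathbb R$, let $b_m=\max_{j\ge m,\,j\in\mathcal C}|\langle g_j,s\rangle-\vartheta|$. Then, for all $m\in\mathcal C$,*

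$$|X_{\hat m}-\vartheta|\le5\big(b_m+P_m(s)+P_m(\eta)+Z\big),$$

*where $Z\ge0$ satisfies*

$$\mathbb EZ^p\le4\sum_{j\in\mathcal C,\ v_j>0}\int_0^\infty pt^{p-1}e^{-t^2/(2v_j^2)}\,\mathbb P(P_j(\eta)\le2t)\,dt.$$

#### 4.1.1. Proof of Lemma 1

The statements are immediate when $B\equiv0$, so we exclude this case.

(a) Let $d=\dim\mathbb H$, and let $\Phi$ be given by (G2) for $A=\{B\le t\}$. Differentiating

$$F(t)=(2\pi)^{-d/2}\,t^d\int_{\{B\le1\}}e^{-t^2\|x\|^2/2}dx$$

gives $tF'(t)/F(t)=d-\mathbb E\|\Phi(\xi)\|^2$.

Almost everywhere, $\nabla\Phi$ is symmetric with eigenvalues in $[0,1]$. Since $A$ is symmetric, $\mathbb E\Phi(\xi)=0$. The Gaussian Poincaré inequality and integration by parts yield

$$\mathbb E\|\Phi(\xi)\|^2\le\mathbb E\operatorname{tr}\big[(\nabla\Phi(\xi))^2\big]\le\mathbb E\operatorname{tr}\nabla\Phi(\xi)=\mathbb E\langle\xi,\Phi(\xi)\rangle.$$

As $\Phi(\xi)\in A$, it follows that

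$$N(t)\le\mathbb E\|\xi-\Phi(\xi)\|^2\le d-\mathbb E\|\Phi(\xi)\|^2=tF'(t)/F(t).$$

The function $N$ is nonincreasing, so integration over $[u,t]$ proves (a).

(b) The infimal convolution of two seminorms is a seminorm, and $w=0$ gives $R\le B$. Now choose $w$ so that $\xi-w$ is the projection of $\xi$ onto $\{B\le2r\}$. Then $\mathbb E\|w\|\le\sqrt{N(2r)}$, whence $\mathbb ER(\xi)\le4r$.

(c) We use a shift argument of the kind found in Kuelbs and Li [14]. Let $\rho=u/(4r)$, and let $\xi'$ be an independent copy of $\xi$. If $R(y)\le u/2$, there is $w$ with $B(y-w)\le u/2$ and $\|w\|\le\rho\sqrt{N(2r)}$. By (G1),

$$\mathbb P(B(y+\rho\xi')\le u)\ge\mathbb P(B(w/\rho+\xi')\le2r)\ge e^{-N(2r)/2}F(2r).$$

By (a) and $\ln2>1/2$, the last quantity is at least $F(r)$. Integrating in $y$ with respect to $\gamma$,

$$F(r)\,\mathbb P(R(\xi)\le u/2)\le\mathbb P(B(\xi+\rho\xi')\le u)\le F(u).$$

This proves (c) for $u\le r$. For $u>r$ we have $\Psi(u)=1$.

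(d) Let $\ell=\max_{\|t\|=1}B(t)$, and let $\mu$ be a median of $B(\xi)$. Then $\mu>r$. Since $B$ dominates a linear form of norm $\ell$, we also have $\mu\ge2\ell/3$. When $B(\xi)\ge\mu$, the distance from $\xi$ to $\{B\le r/2\}$ is at least $(\mu-r/2)/\ell\ge1/3$. Hence $N(r/2)\ge1/18$. For $u\le r/2$, apply (a) to $\Psi(u)\le F(u)/F(r/2)$. For larger $u$ the bound exceeds 1. ∎

#### 4.1.2. Proof of Lemma 2

Let $\zeta_j=\langle g_j,\eta\rangle$ and $Z=\max_{j\in\mathcal C}(|\zeta_j|-P_j(Y))_+$. For $j\ge m$ we have $|X_j-\vartheta|\le b_m+P_j(Y)+Z$. Therefore

$$\widehat{\rm Crit}(m)\le2(b_m+P_m(Y)+Z).$$

By (2.2), $|X_i-X_j|\le\widehat{\rm Crit}(i)+\widehat{\rm Crit}(j)$ for all $i,j\in\mathcal C$. In particular $|X_{\hat m}-X_m|\le2\,\widehat{\rm Crit}(m)$. Since $P_m(Y)\le P_m(s)+P_m(\eta)$, the first assertion follows.

The variables $\zeta_j$ and $P_j(Y)$ may be dependent. Let $\Gamma$ be the covariance of $\eta$, and let $\kappa=t/v_j^2$. Exponential tilting and (G1) give

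$$\begin{aligned}\mathbb P(\zeta_j>t,\ P_j(Y)\le2t)&\le e^{-\kappa t}\,\mathbb E\big[e^{\kappa\zeta_j}\mathbf 1\{P_j(s+\eta)\le2t\}\big]\\&=e^{-t^2/(2v_j^2)}\,\mathbb P\big(P_j(s+\kappa\Gamma g_j+\eta)\le2t\big)\\&\le e^{-t^2/(2v_j^2)}\,\mathbb P(P_j(\eta)\le2t).\end{aligned}$$

The same bound holds for $-\zeta_j$. Finally, by restricting the integral to $|\zeta_j|/2\le t<|\zeta_j|$, we see that

$$(|\zeta_j|-P_j(Y))_+^p\le2\int_0^\infty pt^{p-1}\mathbf 1\{|\zeta_j|>t,\ P_j(Y)\le2t\}\,dt.$$

Take expectations and sum over $j$. ∎

#### 4.1.3. End of the proof

Apply Lemma 2 with $\eta=\varepsilon\xi$, $\vartheta=T(s)$ and $P_m=4KR_m$. By (2.1) and the monotonicity of the seminorms, $b_m\le KB_m(s)$. Lemma 1(b) and (G3) give $P_m(s)\le4KB_m(s)$ and $\|P_m(\eta)\|_p\le C(p)K\varepsilon r_m$. The substitution $t=K\varepsilon u$ and Lemma 1(c) give $\mathbb EZ^p\le4(K\varepsilon\Delta_p)^p$. This proves (2.3).

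For $x,v>0$ we have $u^xe^{-u^2/(4v^2)}\le(v\sqrt x)^x$ for all $u>0$. Hence

$$\int_0^\infty pu^{p-1}e^{-u^2/(2v^2)}(u/r)^x\,du\le C(p)v^p\Big(\frac{v\sqrt x}{r}\Big)^x. \tag{4.1}$$

If $x_m\le N_m(r_m)$, Lemma 1(a) shows that $\Psi_m(u)\le(u/r_m)^{x_m}$ for all $u>0$. Taking $v=\tau_m/K$ in (4.1) proves (2.4). ∎

### 4.2. Proof of Theorem 2

Set $E_u=\{y:\tilde T(y)\ge25Ku\}$. We first treat a single model, and drop its index.

**Lemma 3** *Suppose that $\mathbb E|\tilde T-T(s)|\le K(B(s)+\varepsilon r)$ for all $s$ and $\varepsilon$. Let $g$ be minimal for $K'=100K$, with $\tau=\|g\|>0$. Let $u>0$, $z=K'u/\tau$ and $\rho=1\wedge(u/r)$.*

*There is a random vector $S$, independent of $\xi$, with $B(S)\le3u/2$, such that the law $Q$ of $S+\rho\xi$ has the following property. For every Borel set $G$ with $Q(G)\ge3/4$,*

$$\gamma(E_u\cap G)\ge c\,e^{-z^2/4}\Psi(u). \tag{4.2}$$

*Moreover, $\tau\le CKr$.*

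#### 4.2.1. Proof of Lemma 3

The vectors $g'$ satisfying (2.1) with constant $K'$ form a compact convex set. On this set, $\min_{g'}\langle g',t\rangle=T(t)-K'B(t)$ for every $t$, by the Hahn–Banach theorem. Since $g$ is its point of smallest norm, $T(g)-K'B(g)=\tau^2$. Thus $h=g/T(g)$ satisfies

$$T(h)=1,\qquad B(h)\le1/K',\qquad\|h\|\le1/\tau.$$

Let $\omega=\sqrt{1-\rho^2}$. Let $U$ have law $\gamma(\cdot\mid B\le u)$ and be independent of $\xi$. Set

$$f=50Ku\,h,\qquad S=f+\omega U,\qquad W=\omega U+\rho\xi.$$

Then $B(S)\le3u/2$ and $\|f\|\le z/2$, and $Q$ is the law of $f+W$.

*The estimator is large under $Q$.* Given $U$, the observation has signal $S$ and noise level $\rho$. Its $\mathbb L_1$ risk is thus at most $K(3u/2+\rho r)\le5Ku/2$. By symmetry of $U$, we have $T(S)\ge50Ku$ with probability at least $1/2$. Markov's inequality gives $Q(E_u)\ge\frac12\cdot\frac9{10}$.

*The likelihood ratio is bounded.* If $\xi'$ is an independent copy of $\xi$, the law of $\xi'$ given $\omega\xi'+\rho\xi=x$ is that of $\omega x+\rho\xi$. By Bayes' formula and (G1), the density of $W$ with respect to $\gamma$ at $x$ is

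$$\frac{\mathbb P(B(\omega x+\rho\xi)\le u)}{F(u)}\le\frac{F(u/\rho)}{F(u)}=\frac1{\Psi(u)}.$$

Therefore, on the half-space $H=\{y:\langle f,y-f\rangle\le3\|f\|\}$,

$$\frac{dQ}{d\gamma}(y)\le\frac{e^{\langle f,y-f\rangle+\|f\|^2/2}}{\Psi(u)}\le\frac{e^{3z/2+z^2/8}}{\Psi(u)}\le\frac{e^{9/2+z^2/4}}{\Psi(u)}.$$

By (G2) and the Poincaré inequality, $\operatorname{Var}\langle f,W\rangle\le\|f\|^2$. Since $W$ is symmetric, Chebyshev's inequality gives $Q(H^c)\le1/18$. Hence

$$Q(E_u\cap G\cap H)\ge\tfrac9{20}-\tfrac14-\tfrac1{18}\ge\tfrac18,$$

and (4.2) follows.

Finally, take $u=r\vee(\tau/K')$ and $G=\mathbb H$. Then $z\le1$ and $\Psi(u)=1$, so $\gamma(E_u)\ge c$. The assumption at $s=0$, $\varepsilon=1$ gives $\gamma(E_u)\le r/(25u)$. Thus $u\le Cr$, which proves $\tau\le CKr$. ∎

#### 4.2.2. End of the proof

Fix $u>0$. Indices with $\tau_m=0$ do not contribute to $\Delta_p$, and we ignore them. For $m\in\mathcal C'$, let $z_m=K'u/\tau_m$ and

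$$\pi_m=e^{-z_m^2/2}\,\frac{F_m(u\wedge r'_m)}{F_m(r'_m)}.$$

We claim that

$$\sum_{m\in\mathcal C'}\pi_m\le C\gamma(E_u). \tag{4.3}$$

• *The last index $\bar m=\max\mathcal C$.* Either $r'_{\bar m}=r_{\bar m}$, or $r'_{\bar m}=\bar r$ and then $F_{\bar m}(r'_{\bar m})\ge1/2$, because $F_{\bar m}\ge F_j$ for all $j\in\mathcal C$. In both cases the ratio in $\pi_{\bar m}$ is at most twice the same ratio formed with $r_{\bar m}$. Lemma 3 gives $\pi_{\bar m}\le C\gamma(E_u)$.

Every other $m\in\mathcal C'$ has $r'_m<r'_{\bar m}\le\bar r$. Hence $r'_m=r_m$ and $F_m(r_m)<1/2$. We split these indices into two groups.

• *Indices with $r_m<u$.* By Lemma 3, $\pi_m\le C\gamma(E_u)e^{-z_m^2/4}$ and $z_m\ge cu/r_m$. Each dyadic interval contains at most one $r_m$, so these terms sum to at most $C\gamma(E_u)$.

• *Indices with $r_m\ge u$.* Let $Q_m$ be the law given by Lemma 3; its noise level is $u/r_m$. We show that these laws live on essentially disjoint sets. Let $A_m=\{R_m\le44u\}$. By Lemma 1(b), the mean of $R_m$ under $Q_m$ is at most $3u/2+4u$, so $Q_m(A_m^c)\le1/8$. For $j>m$ in the same group, (G1) and Lemma 1(c),(d) give

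$$Q_m(A_j)\le\mathbb P(R_j(\xi)\le44r_m)\le(176\,r_m/r_j)^{1/18}.$$

Divide the group into $q$ classes according to the value of $\lfloor\log_2r_m\rfloor$ modulo $q$. If the absolute constant $q$ is large enough, then $\sum_{j>m}Q_m(A_j)\le1/8$ within each class. Within a class, the sets $G_m=A_m\setminus\bigcup_{j>m}A_j$ are then disjoint and satisfy $Q_m(G_m)\ge3/4$. By (4.2), the class contributes at most $C\sum_m\gamma(E_u\cap G_m)\le C\gamma(E_u)$.

This proves (4.3). Integrating against $pu^{p-1}du$ gives $\Delta_p^p\le C(25K)^{-p}\,\mathbb E|\tilde T(\xi)|^p$, which implies (2.8).

If (2.7) holds for $p$, then $\|\tilde T(\xi)\|_p\le K\min_m r_m$, so $\Delta_p\le C\min_m r_m$. For every $m\in\mathcal C$ there is $j\in\mathcal C'$ with $j\ge m$ and $r'_j\le2r_m$. Theorem 1 now gives the last assertion. ∎

### 4.3. Proof of Corollary 1

We begin with a bound valid for all nested models. Let $m=j_0<\dots<j_k$ be indices in $\mathcal M$, with $v_i^2=\tau_{j_i}^2-\tau_{j_{i-1}}^2>0$. The vectors $e_i=(g_{j_i}-g_{j_{i-1}})/v_i$ are orthonormal, and $B_m(y)\le t$ implies $|\langle e_i,y\rangle|\le2t/v_i$. A standard normal $\zeta$ satisfies $\mathbb E(|\zeta|-x)_+^2\ge(1-2x)_+$. Therefore

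$$N_m(t)\ge\sum_{i=1}^k(1-4t/v_i)_+. \tag{4.4}$$

Write $l=J-m$.

(i) Take $K=1$ and $r_m=A\tau_m\lambda_m$, where $A=2^{p(p+1)+3}$. Let $y=2\log_2(A\lambda_m)$. Applying (4.4) to all the levels from $m$ to $J$,

$$N_m(r_m)\ge\sum_{i=0}^{l-1}\big(1-2^{(y+4-i)/2}\big)_+\ge l-y-9.$$

In the stated range, $m\le l^{3/2}$, so $y\le2\log_2A+\log_2l+p\sqrt l$. For $J\ge J_0(p)$ we obtain

$$N_m(r_m)\ge l-(p+1)\sqrt l\ge l/2.$$

If $m\le l/2$, take $x_m=m$ in (2.4). The corresponding term is at most $2^{pm/2}A^{-m}\le2^{-m}$.

If $m>l/2$, take $x_m=l-(p+1)\sqrt l$. The corresponding term is at most

$$(\sqrt2/A)^{x_m}\,2^{\frac{pm}2(1-x_m/l)}\le(\sqrt2/A)^{l/2}\,2^{p(p+1)l/2}\le2^{-l}.$$

Thus $\Delta_p\le C(p)$. Since $\lambda_m\sigma_m\ge\varepsilon$, Theorem 1 gives (i).

(ii) The seminorm $B_m$ depends on only $l$ orthonormal coordinates. A change of variables in $\mathbb R^l$ therefore gives $\Psi_m(u)\ge(1\wedge(u/r))^l$, where $r=\lambda\tau_m$.

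Apply Lemma 3 with $G=\mathbb H$ and $u$ chosen so that $z^2=m\wedge l$. Then $25Ku\ge\tau_m/4$, so Markov's inequality gives $\gamma(E_u)\le(4K)^p2^{-pm/2}$. Hence

$$\Big(1\wedge\frac z{K'\lambda}\Big)^l\le C(K,p)\,e^{(m\wedge l)/4}\,2^{-pm/2}.$$

Since $e^{1/4}<\sqrt2$, the right-hand side is less than 1 for $m\ge m_0(K,p)$. Taking $l$-th roots gives $\lambda\ge c(K,p)\lambda_m$. For $m<m_0$, the quantity $\lambda_m$ is bounded, and the inequality $\tau_m\le CKr$ of Lemma 3 suffices. ∎

### 4.4. Proof of Corollary 2

(i) Let $x_m=(p+2)\ln(m+1)$, $K=AK_M$ and $r_m=e\tau_m\sqrt{x_m}/K$. For $m\le M$ we have $r_m^2\le C(p)n/(A^2\ln n)$.

Let $k=\lceil2(p+2)\ln n\rceil$. For $n\ge n_0(p)$, there are $k$ consecutive blocks of $\lfloor n/(5k)\rfloor\ge1$ frequencies above $m$, and each has $v_i^2\ge n/(5k)$. For $A=A(p)$ large enough, $v_i\ge8r_m$. Then (4.4) gives $N_m(r_m)\ge k/2\ge x_m$, which is (2.5). Since $\sum_me^{-x_m}\tau_m^p\le C(p)$, the result follows from (2.6).

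(ii) The variable $B_M(\xi)$ is the maximal absolute value of a Gaussian random walk with total variance at most $n$. By (G4), $\Psi_M(u)\ge F_M(u)\ge\frac12e^{-2n/u^2}$.

Apply Lemma 3 with $u^2=\tau_M\sqrt n/K'$. Then $z^2=n/u^2=K'\sqrt n/\tau_M$ and $25Ku\ge n^{1/4}$. By Markov's inequality,

$$c\exp\big(-3K'\sqrt n/\tau_M\big)\le\gamma(E_u)\le n^{-1/8}.$$

For large $n$ this gives $K\ge c\sqrt{M/n}\,\ln n$. As $K\ge1$, the claim follows. ∎

### 4.5. Proof of Corollary 3

In this proof, constants may depend on $a$ and $b$, and in part (i) also on $p$. By (3.1), $\sigma_m\asymp w_m$.

(i) For $m\le M$, let

$$k=k_m=\lceil(pb+2)\ln(m+1)\rceil,\qquad j=k\lceil mk^{1/a-1}\rceil.$$

Then $mk^{1/a}\le j\le Cmk^{1/a}$, so $kw_m\le w_j\le Ck^{b/a}w_m$. Divide $\{j+1,\dots,2j\}$ into $k$ intervals $I_1,\dots,I_k$ of equal length, and set

$$P_m(y)=A\Big[\frac1k\sum_{i=1}^k\Big(\sum_{l\in I_i}y_l\Big)^2\Big]^{1/2}.$$

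We apply Lemma 2 with these seminorms, which involve finitely many coordinates. Clearly $P_m(\beta)\le2AB_m(\beta)$.

Let $\eta=(\nu_l\xi_l)_l$. Its sums over the $I_i$ are independent, with variances of order $w_j^2/k$. Hence

$$cA\sigma_m\chi_k\le P_m(\eta)\le CA\sigma_mk^{b/a-1}\chi_k.$$

The upper bound gives $\|P_m(\eta)\|_p\le CA\sigma_mk^\theta$. For the lower bound, we use the Chernoff inequality $\mathbb P(\chi_k\le t)\le(t\sqrt{e/k})^k$. For a large enough constant $A$,

$$\mathbb P(P_m(\eta)\le2t)\le\Big(\frac{t}{e\sigma_m\sqrt k}\Big)^k.$$

By (4.1) and $\sigma_m\le Cm^b\sigma_1$, we get $\mathbb EZ^p\le C\sum_m\sigma_m^pe^{-k_m}\le C\sigma_1^p$. This proves (i).

(ii) Let $\mathbb P_0$ correspond to $\beta=0$ and $w_k=k^a$. Below, $\nu_k$ and $\sigma_k$ refer to this profile. Let $x=\delta\ln m$, where $\delta>0$ will be chosen later and $m$ is so large that $x\ge1$. Suppose, for a contradiction, that $\lambda\le x^\theta$. Set

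$$u=\sigma_m\sqrt x,\qquad j=\lceil mx^{1/a}\rceil,\qquad\nu'_k=\nu_k\,(1\wedge(k/j))^{b-a}.$$

The profile $\nu'$ satisfies (3.1). The corresponding standard deviation obeys $\sigma'_m\le x^{1-b/a}\sigma_m$, so $\lambda\sigma'_m\le u$.

Take a centered Gaussian sequence with independent coordinates of variances $\nu_k^2-\nu_k'^2$; these vanish for $k\ge j$. Let $U$ be this sequence conditioned on $\{B_m\le u\}$, independent of the $\xi_k$. Since $\sigma_j\le Cx\sigma_m$, (G4) shows that the conditioning event has probability at least $\frac12e^{-Cx}$. Therefore $W=U+(\nu'_k\xi_k)_k$ has density at most $2e^{Cx}$ with respect to $\mathbb P_0$. The conditioning only affects coordinates above $m$, so $\sum_{k\le m}W_k$ is $\mathcal N(0,\sigma_m^2)$.

Let $f_k=50Ku\,\nu_k^2/\sigma_m^2$ for $k\le m$, and $f_k=0$ otherwise. Given $U$, the sequence $f+W$ is an observation with signal $f+U$ and profile $\nu'$. The risk of $\tilde T$ is then at most $2Ku$. Also $T(f+U)\ge50Ku$ with probability at least $1/2$. Hence $\tilde T(f+W)\ge25Ku$ with probability at least $9/20$.

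The event $\{\sum_{k\le m}W_k\le3\sigma_m\}$ has probability at least $17/18$. On it, the Cameron–Martin factor of the shift $f$ is at most $e^{CK^2x}$. As in Lemma 3, we conclude that

$$\mathbb P_0(\tilde T\ge25Ku)\ge c\,e^{-C_1K^2x}=c\,m^{-C_1K^2\delta},$$

where $C_1$ depends only on $a$ and $b$. But $\sigma_1=1$, so Markov's inequality bounds this probability by $1/(25u)\le Cm^{-a}$. With $\delta=a/(2C_1K^2)$, this is impossible for large $m$. Thus $\lambda>(\delta\ln m)^\theta$. ∎
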